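\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\def\M{\mathcal{M}}
\def\sR{\mathbb{R}}
\def\sE{\mathbb{E}}
\def\sP{\mathbb{P}}
\def\sB{\mathbb{B}}
\def\gG{\mathcal{G}}
\def\gX{\mathcal{X}}
\def\gN{\mathcal{N}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\slope}{slope}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Volume growth determines the cost of private nonconvex optimization on homogeneous manifolds}}
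\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a local minimum of a smooth nonconvex empirical risk on a Riemannian manifold can be found under $(\epsilon,\delta)$-differential privacy. In a Euclidean space of fixed dimension, the error with $n$ samples is $\widetilde\Theta(1/(n\epsilon))$. We show that geometry can change the exponent, and we determine the exponent on every homogeneous manifold. The minimax error for second-order stationary points is $\widetilde\Theta(1/(n\epsilon))$ if the volume of balls grows polynomially. Otherwise it is $\Theta((\sqrt{\log(1/\delta)}/(n\epsilon))^{2/3})$, with no logarithmic gap. The second case includes the hyperbolic plane and the $2\times2$ positive definite matrices. On a hyperbolic space of fixed dimension and curvature $\kappa\in[-1,0)$, the error is $\widetilde\Theta((n\epsilon)^{-1}+|\kappa|^{1/6}(n\epsilon)^{-2/3})$. The lower bounds apply to all private algorithms, regardless of running time. They come from an objective in which every approximate local minimum reveals a polynomial number of sample means.
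\end{abstract}

\section{Introduction}

The parameter of a statistical model often lies in a curved space. It may be a direction, a subspace, a covariance matrix or a hyperbolic embedding. When the samples $z_1,\ldots,z_n$ are sensitive, one would like to solve the empirical risk minimization problem
\begin{equation}
\min_{w\in\M}\Big\{F(w)=\frac1n\sum_{i=1}^n f(w;z_i)\Big\}\label{problem}
\end{equation}
over a $d$-dimensional Riemannian manifold $\M$ under differential privacy \cite{dworkroth}.

Han, Mishra, Jawanpuria and Gao \cite{han} gave the first general treatment of this problem. They perturb the Riemannian gradient with Gaussian noise and obtain guarantees of Euclidean type in terms of the intrinsic dimension $d$. For geodesically convex losses, their excess risk has order $\sqrt{d\varsigma\log(1/\delta)}/(n\epsilon)$, where $\varsigma\asymp1+\sqrt{|\kappa|}D$ on a domain of diameter $D$ and curvature at least $\kappa\le0$. For nonconvex losses, they obtain a gradient norm of order $(\sqrt{d\log(1/\delta)}/(n\epsilon))^{1/2}$, with no curvature term. They prove no lower bounds. This leaves a basic question open: is private optimization on a $d$-dimensional manifold no harder than on $\sR^d$?

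The Euclidean benchmark has since improved. Variance reduction raises the exponent from $1/2$ to $2/3$, both for stationary points \cite{arora} and for approximate local minima \cite{ganesh}. In fixed dimension this is still not optimal, because the exponential mechanism reaches $\widetilde O(1/(n\epsilon))$ for both tasks \cite{lowy}. The latter rate matches the lower bound inherited from convex problems \cite{arora}. We know of no published lower bound for unrestricted $(\epsilon,\delta)$-private algorithms, on any fixed manifold, that is polynomially larger.

We answer the question for approximate local minima, that is, for second-order stationary points. The answer depends on the manifold, and it is already negative in dimension two.

\paragraph{Contributions.}
We determine the minimax exponent on every homogeneous Riemannian manifold (Theorem \ref{thm:main}). This class contains the spheres, the Stiefel and Grassmann manifolds, the hyperbolic spaces and the symmetric positive definite (SPD) matrices. Only two exponents occur, $1$ and $2/3$, and the volume growth of balls decides between them. The main step is a lower bound on manifolds that contain an undistorted binary tree (Theorem \ref{thm:lower}). We match it up to a constant factor with a trust-region method that adds Gaussian noise in tangent spaces (Section \ref{sec:upper}). We also find the dependence on the curvature of a hyperbolic space. Finally, we give a surface on which local minima are polynomially harder to find privately than stationary points (Section \ref{sec:app}). Table \ref{tab:main} summarizes the rates.

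\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.6}
\caption{Minimax error for $(\epsilon,\delta)$-private second-order stationary points on homogeneous manifolds. Constants depend on the manifold, and in the last column only on its dimension. The bound of \cite{han} is $\widetilde O((n\epsilon)^{-1/2})$ in all three cases and concerns the gradient norm alone.}
\label{tab:main}
\begin{tabular}{@{}ccc@{}}
\toprule
Polynomial growth & Exponential growth & Hyperbolic space, curvature $\kappa\in[-1,0)$\\
\midrule
$\widetilde\Theta\Big(\frac1{n\epsilon}\Big)$ &
$\Theta\Big(\Big(\frac{\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{2/3}\Big)$ &
$\widetilde\Theta\Big(\frac1{n\epsilon}+\frac{|\kappa|^{1/6}}{(n\epsilon)^{2/3}}\Big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and related work}
\label{sec:prelim}

\paragraph{Riemannian geometry.}
All manifolds are connected, complete and of positive dimension. We write $\sB(x,r)$ for a geodesic ball and $\nabla^kf$ for the $k$-th covariant derivative, measured in the operator norm. The \emph{descending slope} of a Lipschitz function $\Psi$ is
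\[
\slope\Psi(x)=\limsup_{x'\to x}\frac{(\Psi(x)-\Psi(x'))_+}{\dist(x,x')}.
\]
For $a\in(0,1]$, let $\M_a$ denote $\M$ with all distances multiplied by $1/a$. Its curvature is $a^2$ times that of $\M$.

A manifold has \emph{bounded geometry} if its injectivity radius is positive and the curvature tensor and each of its covariant derivatives are bounded. We use the following standard consequences \cite{shubin}. On balls of some fixed radius, the exponential map is $2$-bi-Lipschitz, and normal coordinates and the squared distance have uniformly bounded derivatives. Volumes of balls grow at most exponentially. For each small $r$, there is a cover by balls of radius $r$ with bounded overlap and a subordinate partition of unity whose first three derivatives are uniformly bounded.

\paragraph{Homogeneous manifolds.}
A manifold is \emph{homogeneous} if its isometries act transitively. It then has bounded geometry. It has \emph{polynomial growth} if the volume of $\sB(x,r)$ is bounded by a polynomial in $r$. We regard the finite words over an alphabet as a rooted tree and write $|u-v|$ for the tree distance. We say that $\M$ \emph{contains a tree} if there are a constant $A\ge1$ and a map $\psi$ from binary words to $\M$ such that
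\begin{equation}
A^{-1}|u-v|-A\le\dist(\psi(u),\psi(v))\le A|u-v|+A.\label{eq:qi}
\end{equation}

\begin{lemma}[\cite{guivarch,jenkins,cornulier}]
\label{lem:growth}
A homogeneous manifold either has polynomial growth, or has exponential growth and contains a tree.
\end{lemma}

The cited results concern connected Lie groups. Such a group has polynomial or exponential growth \cite{guivarch,jenkins}, and in the second case it contains a quasi-isometrically embedded free semigroup on two generators \cite{cornulier}. They apply to the identity component of the isometry group of $\M$. This group acts transitively with compact stabilizers, so the orbit map is a quasi-isometry that sends Haar measure to a multiple of the volume.

\paragraph{Differential privacy.}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\sP(\mathcal A(D)\in E)\le e^\epsilon\sP(\mathcal A(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one sample. Throughout,
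\[
n\ge2,\qquad 0<\epsilon\le1,\qquad 0<\delta\le n^{-2}.
\]
The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(1/\delta)$, and hence of $\log n$. We use four standard tools \cite{dworkroth,mcsherry,mironov}.
\begin{itemize}
\item \emph{Group privacy.} For datasets that differ in $k$ samples, the parameters become $(k\epsilon,ke^{k\epsilon}\delta)$.
\item \emph{Exponential mechanism.} Given $N$ candidates with scores of sensitivity $\Delta$, an $(\epsilon,0)$-private algorithm finds a candidate within $2\Delta\log(N/p)/\epsilon$ of the best score with probability $1-p$.
\item \emph{Advanced composition.} For an absolute constant $c$, the composition of $T$ algorithms that are each $(c\epsilon/\sqrt{T\log(1/\delta)},0)$-private is $(\epsilon/2,\delta)$-private.
\item \emph{Gaussian composition.} Adaptively chosen Gaussian mechanisms with sensitivities $\Delta_t$ and variances $\sigma_t^2$ are together $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private, where $\rho=\sum_t\Delta_t^2/(2\sigma_t^2)$.
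\end{itemize}

\paragraph{Function class and minimax error.}
We normalize the Lipschitz, smoothness and Hessian-Lipschitz constants, as well as the initial gap, to one. Thus a loss is \emph{admissible} if $f(\cdot;z)$ is $C^3$ and $\|\nabla^kf(\cdot;z)\|\le1$ for $k=1,2,3$ and every $z$. Following the usual convention \cite{cb19,lowy}, a point $w$ is an \emph{$\alpha$-second-order stationary point} ($\alpha$-SOSP) of $F$ if
\[
\|\grad F(w)\|\le\alpha\qquad\text{and}\qquad\Hess F(w)\succeq-\sqrt\alpha\,I.
\]

\begin{definition}[Minimax error]
We let $\alpha^*(\M)=\alpha^*(\M;n,\epsilon,\delta)$ be the infimum of all $\alpha$ with the following property. For every admissible loss and every $w_0\in\M$, some $(\epsilon,\delta)$-private algorithm returns an $\alpha$-SOSP of $F$ with probability at least $9/10$ on each dataset of size $n$ with $F(w_0)-\inf F\le1$.
\end{definition}

The algorithm may depend on the loss, and its running time is unrestricted.

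\paragraph{Related work.}
Private estimation on manifolds was initiated in \cite{reimherr}. Later work includes variance-reduced Riemannian methods \cite{utpala} and mechanisms based on heat diffusion \cite{chang}. Exponential volume growth is known to obstruct acceleration in non-private geodesically convex optimization \cite{hamilton,cb22}. Those results count oracle queries, whereas our algorithms see the entire objective.

Our lower bound ends with a fingerprinting argument \cite{buv,dssuv}, and the factor $\log(1/\delta)$ comes from replicating samples as in \cite{steinke}. Objectives that force a long descent are classical in oracle complexity \cite{vavasis,carmon}, and the smoothing we use is a Riemannian form of local entropy \cite{chaudhari}. The new ingredient is the objective of Lemma \ref{lem:objective}. Our upper bounds adapt Euclidean ideas: the SPIDER estimator \cite{fang} and its private version \cite{arora}, stochastic and private trust-region methods \cite{shen,wangxu}, and the use of the exponential mechanism in \cite{lowy}.

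\section{Minimax rates on Riemannian manifolds}
\label{sec:lower}

This section states the main result and describes the lower bound construction. Complete proofs are in Appendix \ref{app:lower}. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\M$.

\begin{theorem}[Minimax rates on homogeneous manifolds]
\label{thm:main}
Let $\M$ be homogeneous and suppose $n\epsilon\ge C\log^5(1/\delta)$. If $\M$ has polynomial growth, then
\[
\frac{c}{n\epsilon}\le\alpha^*(\M)\le\frac{C\log n}{n\epsilon}.
\]
Otherwise,
\[
c\Big(\frac{\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{2/3}\le\alpha^*(\M)\le C\Big(\frac{\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{2/3}.
\]
\end{theorem}

The upper bounds are proved in Section \ref{sec:upper}. The lower bounds do not need homogeneity.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\M$ be a hyperbolic plane, or a manifold of bounded geometry and dimension $d\ge3$ that contains a tree. For every $a\in(0,1]$ with $an\epsilon\ge C\log^5(1/\delta)$,
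\[
\alpha^*(\M_a)\ge c\,a^{1/3}\Big(\frac{\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{2/3}.
\]
\end{theorem}

\begin{proposition}
\label{prop:easy}
If $\M$ has bounded geometry and $n\epsilon\ge C$, then $\alpha^*(\M_a)\ge c/(n\epsilon)$ for all $a\in(0,1]$.
\end{proposition}

Packing arguments are ineffective here. When $\delta>0$, a point on which the samples agree can be released no matter how many candidates there are. We instead force a descent to pass through many forks. The best branch at each fork depends on a different sample mean, and the position in the tree records the choices made. A local minimum will therefore reveal $J\asymp1/\alpha$ means, although it has only $d$ coordinates.

Two features of the construction make this work. First, the objective is a \emph{discounted} sum of the errors made at past forks. Discounting keeps it bounded on the tree, and it provides a direction of descent unless the recent errors are small on average. Second, each fork is two-dimensional. This allows the direction of descent to turn continuously with the data without ever vanishing.

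\paragraph{Networks of forks.}
Fix $\zeta=10^{-5}$ and the grid $Y=\{-1,-1+2\zeta,\ldots,1\}$. The \emph{fork} is the planar set
\[
\gG=\big([-5,0]\times\{0\}\big)\ \cup\ \{(t,y):|y|\le t\le1\}\ \cup\ \big([1,5]\times Y\big).
\]
It consists of one inlet, a triangle and one outlet for each $y\in Y$. We place a copy of it in $\M$ for every finite word $v$ over $Y$.

\begin{definition}[Network]
\label{def:net}
Let $\eta<1/24$ be so small that exponential maps are $2$-bi-Lipschitz diffeomorphisms on balls of radius $24\eta$. A \emph{network} consists of centers $x_v\in\M$, maps $\iota_v(p)=\Exp_{x_v}(\eta p)$ for isometric copies of $\sR^2$ in $T_{x_v}\M$, and, for each nonempty word $v=uy$, a \emph{cable} $c_v:[0,1]\to\M$ from $\iota_u(5,y)$ to $\iota_v(-5,0)$. For some constants $\Lambda\ge1$ and $r>0$, we require the following.
\begin{enumerate}[(a)]
\item $\dist(x_u,x_v)\ge|u-v|$ for all words $u,v$.
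\item Each cable is $\Lambda$-Lipschitz and avoids all the balls $\sB(x_u,4\eta)$.
\item The \emph{wires} $W_v=\iota_u([2,5]\times\{y\})\cup c_v([0,1])\cup\iota_v([-5,-1]\times\{0\})$ are at distance at least $r$ from one another. For the empty word, $W_v$ consists of the last set only.
\end{enumerate}
\end{definition}

\begin{lemma}[Existence of networks]
\label{lem:net}
Every manifold in Theorem \ref{thm:lower} carries a network.
\end{lemma}

\paragraph{The objective.}
Fix a smooth nondecreasing function $\tau$ with $\tau=0$ on $(-\infty,-1]$, $\tau(t)=t+\zeta$ on $[0,1]$ and $\tau=1+2\zeta$ on $[2,\infty)$. Put $\bar\tau=\tau/(1+2\zeta)$. For $\mu,\nu\in[-1,1]$, define a function on $\gG$ by
\begin{equation}
e_{\mu,\nu}(t,y)=-2\mu y+(\nu-1)\tau(t)-\zeta(t+5)+
\begin{cases}
0,&t\le0,\\
t+y^2/t,&0<t<1,\\
1+y^2+5\dist(y,Y)-5\zeta,&t\ge1.
\end{cases}\label{eq:e}
\end{equation}
It vanishes at $(-5,0)$. If $\nu$ is close to $\mu^2$, its value at the end of outlet $y$ is close to the squared error $(y-\mu)^2$.

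Let $J\ge2$ and $z=(\mu,\nu)\in[-1,1]^J\times[-1,1]^J$, with coordinates indexed modulo $J$. Write $|v|$ for the length of a word, and set
\begin{equation}
V_\emptyset=J,\qquad V_{vy}=(1-1/J)V_v+e_{\mu_{|v|},\nu_{|v|}}(5,y)-\zeta.\label{eq:V}
\end{equation}
The potential on the network is
\begin{equation}
\Phi_z=\begin{cases}
(1-\bar\tau(t)/J)V_v+e_{\mu_{|v|},\nu_{|v|}}(t,y)&\text{at the point $(t,y)$ of fork $v$},\\
V_v+\zeta(1-u)&\text{at the parameter $u\in[0,1]$ of cable $c_v$}.
\end{cases}\label{eq:Phi}
\end{equation}
It is affine in $z$, so it can be written as an average over samples. Its nonsmooth part does not depend on $z$. Extending it to $\M$ gives the next lemma.

\begin{lemma}[Local minima reveal the means]
\label{lem:objective}
Let $\M$ have bounded geometry and carry a network. There are $K\ge1$, $c_0\in(0,1/4)$ and $w_0\in\M$ with the following property. For every $J\ge2$ there exist a $(K+1)$-Lipschitz function $P$, a measurable map $\dec:\M\to[-1,1]^J$, and smooth functions $H_z$ for $z\in\{-1,0,1\}^{2J}$, with $H_0=0$ and $\|\nabla^kH_z\|\le K$ for $k=1,2,3$. For any $z_1,\ldots,z_m$ with average $(\mu,\nu)$, the function $\Psi=P+\frac1m\sum_iH_{z_i}$ satisfies:
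\begin{enumerate}[(i)]
\item $\Psi(w_0)-\inf\Psi\le10J$.
\item Suppose $|\nu_j-\mu_j^2|\le\zeta$ for all $j$. If $\slope\Psi(x)\le c_0$ and $\dist(w,x)\le c_0$, then $\|\dec(w)-\mu\|_2^2\le92\zeta J$.
\end{enumerate}
\end{lemma}

\paragraph{Smoothing and fingerprinting.}
Smoothing $P$ creates new critical points. The next lemma shows that they can all be made strict saddles, except near points where the slope was already small. The smoothing does not depend on the data.

\begin{lemma}[Smoothing]
\label{lem:smooth}
Let $\M$ have bounded geometry, $L\ge1$ and $\vartheta>0$. There are $c_1\le1\le C_1$, depending only on $L$, $\vartheta$, the dimension and the bounds on the geometry, with the following property. For every $L$-Lipschitz function $P$ and every $s\in(0,c_1]$, there is a $C^3$ function $P_s$ with $|P_s-P|\le1$ and $\|\nabla^kP_s\|\le C_1s^{1-k}$ for $k=1,2,3$. Moreover, if $H$ is any $C^2$ function with $\|\nabla^2H\|\le L$ and
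\[
\|\grad(P_s+H)(w)\|\le c_1,\qquad\Hess(P_s+H)(w)\succeq-(c_1/s)I,
\]
then some $x$ with $\dist(w,x)\le\vartheta$ satisfies $\slope(P+H)(x)\le\vartheta$.
\end{lemma}

Each sample will hold two independent signs with mean $\theta_j$ for each $j$. Their average estimates $\theta_j$ and their product estimates $\theta_j^2$, which gives the hypothesis of Lemma \ref{lem:objective}(ii). The last ingredient is a version of the fingerprinting lemma \cite{dssuv}.

\begin{lemma}[Fingerprinting]
\label{lem:finger}
Let $\theta$ be uniform on $[-1,1]^J$. Given $\theta$, let $b_{ij},b'_{ij}\in\{\pm1\}$, for $i\le m$ and $j\le J$, be independent with mean $\theta_j$. Suppose $\hat\theta\in[-1,1]^J$ is an $(\ell,J^{-1/2})$-private function of the $m$ samples $(b_i,b_i')$, where $\ell\ge1$. Then $\sE\langle\theta,\hat\theta\rangle\le4m\sqrt{J\ell}$.
\end{lemma}

\begin{remark}[The curvature constant]
A descent at slope $\alpha$ can travel a distance $1/\alpha$. A ball of that radius in $\M_a$ has curvature constant $\varsigma\asymp a/\alpha$, and the rate in Theorem \ref{thm:lower} solves $\alpha=\sqrt{\varsigma\log(1/\delta)}/(n\epsilon)$. In this sense the factor $\sqrt\varsigma$, which appears in \cite{han} as an upper bound for convex problems, is unavoidable for nonconvex local minimization.
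\end{remark}

\section{Differentially private Riemannian trust-region method}
\label{sec:upper}

Algorithm \ref{alg} tracks the pair $Q(w)=(\grad F(w),\,d^{-1/2}\Hess F(w))$. This pair lies in the direct sum of $T_w\M$ and the self-adjoint operators on $T_w\M$, where the operators carry the Frobenius norm. We write $\gN_w(0,\sigma^2)$ for the isotropic Gaussian on that space, extending the tangent space Gaussian of \cite{han}. The algorithm measures $Q$ afresh once per unit of path length. In between, it measures only increments, which have smaller sensitivity. Proofs are in Appendix \ref{app:upper}.

\begin{algorithm}[t]
\caption{Differentially private Riemannian trust-region method}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $z_1,\ldots,z_n$, initial point $w_0$, privacy parameters $\epsilon,\delta$.
\STATE Let $B$ be the largest integer with $8B^3\sqrt{d\log(1/\delta)}\le n\epsilon$.
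\STATE Set $h=1/B$, $T=B^3$ and $\sigma=8B\sqrt{\log(1/\delta)}/(n\epsilon)$.
\FOR{$t=0,\ldots,T-1$}
\IF{$B$ divides $t$}
\STATE $\hat Q_t=Q(w_t)+\gN_{w_t}(0,\sigma^2)$.
\ELSE
\STATE $\hat Q_t=\Pi_t\hat Q_{t-1}+Q(w_t)-\Pi_tQ(w_{t-1})+\gN_{w_t}(0,h\sigma^2)$, where $\Pi_t$ is parallel transport along the previous step.
\ENDIF
\STATE Write $\hat Q_t=(g_t,d^{-1/2}A_t)$. Let $\xi_t$ minimize $\langle g_t,\xi\rangle+\frac12\langle A_t\xi,\xi\rangle$ over $\|\xi\|\le h$.
\STATE Set $w_{t+1}=\Exp_{w_t}(\xi_t)$.
\ENDFOR
\STATE \textbf{Output:} $w^{\rm priv}$ drawn uniformly from $w_1,\ldots,w_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy guarantees}

\begin{theorem}[Privacy]
\label{thm:privacy}
For every admissible loss, Algorithm \ref{alg} with $B\ge1$ is $(\epsilon,\delta)$-differentially private.
\end{theorem}

\subsection{Convergence guarantees}

\paragraph{General manifolds.}
The first bound needs no assumption on the curvature or on the region visited by the iterates.

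\begin{theorem}[Utility on complete manifolds]
\label{thm:upper}
Suppose the loss is admissible, $F(w_0)-\inf F\le1$ and $n\epsilon\ge64d^2\sqrt{\log(1/\delta)}$. With probability at least $9/10$, Algorithm \ref{alg} returns an $\alpha$-SOSP with
\[
\alpha=C\Big(\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big)^{2/3},
\]
where $C$ is an absolute constant.
\end{theorem}

\paragraph{Manifolds with slow growth.}
If large balls have small nets, it is cheaper to cross an entire ball with one call of the exponential mechanism.

\begin{theorem}[Utility under a covering bound]
\label{thm:cover}
Suppose the sectional curvature of $\M$ is at least $-k^2$. Let $R\ge1$ and $N\ge n$, and suppose each closed ball of radius $R$ has a $(1/n)$-dense subset of size at most $N$. Then
\[
\alpha^*(\M)\le C\bigg[\frac{\log N}{n\epsilon}+\Big(\frac{\log^2N\,\log(1/\delta)}{R\,n^2\epsilon^2}\Big)^{1/3}\bigg],
\]
where $C$ depends only on $k$. If $R\ge n$, the second term can be omitted.
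\end{theorem}

\section{Applications}
\label{sec:app}

\subsection{Spheres, SPD matrices and hyperbolic spaces}

The two manifolds used as examples in \cite{han} fall on opposite sides of Theorem \ref{thm:main}. The sphere is compact, so its minimax error is $\widetilde\Theta(1/(n\epsilon))$. The same holds for Stiefel and Grassmann manifolds and for the group of rigid motions. The SPD matrices of size at least two, with the affine-invariant metric, contain a totally geodesic hyperbolic plane. Their minimax error is therefore $\Theta((\sqrt{\log(1/\delta)}/(n\epsilon))^{2/3})$. On hyperbolic spaces we can also locate the transition between the two rates.

\begin{corollary}[Dependence on curvature]
\label{cor:curv}
Fix $d\ge2$ and $\kappa\in[-1,0)$, and suppose $n\epsilon\ge C$. On the $d$-dimensional hyperbolic space of curvature $\kappa$,
\[
\alpha^*=\widetilde\Theta\Big(\frac1{n\epsilon}+\frac{|\kappa|^{1/6}}{(n\epsilon)^{2/3}}\Big).
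\]
All constants depend only on $d$. The upper bound holds on every $d$-dimensional manifold with sectional curvature at least $\kappa$.
\end{corollary}

Up to logarithms, curvature thus begins to matter at $n\epsilon=|\kappa|^{-1/2}$, and hyperbolic space is the worst case for a given lower bound on curvature.

\subsection{Stationary points versus local minima}

Liu and Talwar \cite{liutalwar} ask, in the Euclidean stochastic setting, whether privacy makes second-order stationarity harder than first-order stationarity. For empirical risk on manifolds it can do so, by a polynomial factor.

\begin{proposition}[Separation]
\label{prop:sep}
There is a surface of bounded geometry on which $\alpha^*=\Theta((\sqrt{\log(1/\delta)}/(n\epsilon))^{2/3})$ whenever $n\epsilon\ge C\log^5(1/\delta)$. On the same surface, for every admissible loss, an $(\epsilon,0)$-private algorithm finds a point with $\|\grad F\|\le C\log n/(n\epsilon)$ with probability at least $9/10$.
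\end{proposition}

\begin{remark}[A weak second-order condition suffices]
\label{rem:weak}
The losses in \cite{han} are only assumed to be Lipschitz and smooth. For that class, our lower bound on the gradient norm holds as soon as the output must also satisfy $\Hess F\succeq-cI$ for a constant $c>0$. It is therefore enough to exclude those saddles whose negative curvature is comparable to the smoothness constant.
\end{remark}

\section{Concluding remarks}

The intrinsic dimension does not determine the cost of finding a local minimum privately. On homogeneous manifolds the exponent is determined by volume growth. When the growth is exponential, Gaussian noise in tangent spaces together with variance reduction is optimal up to a constant factor.

The constants in our lower bounds depend on the manifold, so we do not determine the joint dependence on $n$ and $d$. We also do not determine the rate for the gradient norm alone on a fixed hyperbolic space or SPD manifold. Proposition \ref{prop:sep} shows that the presence of a network cannot decide that question.

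\appendix

\section{Proofs}

\subsection{Proofs from Section \ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Call the two segments of a wire that lie in forks its \emph{leads}.

\emph{Dimension $d\ge3$.} Encode the letters of $Y$ by distinct binary blocks of a common length $k_0$, each followed by $k\ge A(A+1)$ zeros. The encodings of two words $u,v$ are at distance between $k|u-v|$ and $(k+k_0)|u-v|$. Composing with \eqref{eq:qi} gives centers that satisfy (a) and for which $\dist(x_v,x_{vy})$ is bounded. Fix $\eta$ as in Definition \ref{def:net} and choose the planes in $T_{x_v}\M$ arbitrarily. Leads of different wires are then at distance at least $\zeta\eta$.

For $v=uy$, we first draw a guide path from $\iota_u(5,y)$ to $\iota_v(-5,0)$. Prolong the outlet and the inlet along their coordinate lines to the spheres of radius $6\eta$ about $x_u$ and $x_v$. Join the two resulting points by a minimizing geodesic. Replace its passages through the disjoint balls $\sB(x_{u'},6\eta)$ by arcs on their boundary spheres. The centers are $1$-separated, so only boundedly many balls are met and the guide has bounded length. It stays at distance at least $5\eta$ from every center. It also stays at distance at least $\zeta\eta$ from the leads of all other wires.

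Put $r_1=\zeta\eta/10$. Choose consecutive points $p_0,\ldots,p_N$ along the guide, including its endpoints, with gaps at most $r_1$ and $2\le N\le C$. Replace each interior point $p_i$ by an independent uniform point of $\sB(p_i,r_1)$, and join consecutive points by minimizing geodesics. The resulting random cable has bounded length and lies within $4r_1$ of the guide. Parametrized at constant speed, it satisfies (b). It also stays at distance at least $6r_1$ from the leads of other wires.

Choose the cables one at a time. Let $x$ be a point of an earlier cable, and let $r\le r_1$. Every segment of the new cable has a random endpoint. Condition on its other endpoint $p$. The segment meets $\sB(x,2r)$ with probability at most $C(r/\dist(p,x))^{d-1}$, since its direction at $p$ must lie in a cap of angular radius $Cr/\dist(p,x)$. If $p$ is $p_0$ or $p_N$, then $\dist(p,x)\ge6r_1$. Otherwise $p$ has bounded density, and $\sE\dist(p,x)^{1-d}\le C$. In both cases the probability is at most $Cr^{d-1}$.

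Only boundedly many earlier cables come within distance one of the guide. They are covered by $C/r$ balls of radius $r$ centered on them. Hence the new cable comes within $r$ of an earlier one with probability at most $Cr^{d-2}$. This is less than one for a small $r$ that does not depend on $v$. A suitable cable therefore exists at every step, and (c) follows.

\emph{The hyperbolic plane.} Use the upper half-plane with curvature $-1$; other curvatures change only constants. For small $\lambda>0$, consider the isometries $g_y(\xi)=y+\lambda\xi$, $y\in Y$. Define $g_{vy}=g_v\circ g_y$ and $x_v=g_v(\mathrm i)$. To check (a), cancel the common prefix of $u$ and $v$. If one word is then empty, the heights give $\dist(x_u,x_v)\ge|u-v|\log(1/\lambda)$. Otherwise the real parts differ by at least $\zeta$, so $\cosh\dist(x_u,x_v)\ge\zeta^2\lambda^{-|u-v|}/2$. Thus (a) holds for small $\lambda$.

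Place the root fork at $\mathrm i$, with $\eta$ small, the $t$-axis pointing down and the $y$-axis pointing right. It lies in the box $R=[-2,2]\times(0,e^{5\eta}]$ and meets $\partial R$ only at its initial point $\mathrm ie^{5\eta}$. For small $\lambda$, the boxes $g_yR$ are disjoint and lie in $R$ below the fork, in the same left-to-right order as the outlets. Join the end of each outlet $y$ to $g_y(\mathrm ie^{5\eta})$ by disjoint smooth arcs in the interior of $R$. Choose them to avoid $\sB(\mathrm i,4\eta)$ and, apart from their endpoints, the fork and the boxes $g_yR$. Now copy this configuration by every $g_v$.

The nesting of the boxes gives (b) and shows that the wires are disjoint compact sets. By (a), two wires within distance one of each other have bounded tree distance. Up to isometry there are only finitely many such pairs, which gives (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:objective}]
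Let $\gX$ be the abstract space obtained by gluing the copies of $\gG$ to the parameter intervals of the cables. Let $\pi:\gX\to\M$ be the map given by the network. It is proper by (a) and (b). The formulas in \eqref{eq:Phi} agree at the gluing points and define a function $\Phi_z$ on $\gX$. This function is lower semicontinuous, because the jump in \eqref{eq:e} at $t=1$ equals $5\dist(y,Y)-5\zeta\le0$. The increment in \eqref{eq:V} at a word of length $j$ is
\begin{equation}
E_j(y):=e_{\mu_j,\nu_j}(5,y)-\zeta=(y-\mu_j)^2+(\nu_j-\mu_j^2)+2\zeta(\nu_j-1)-16\zeta.\label{eq:E}
\end{equation}
We have $|E_j|\le5$, so $|V_v|\le5J$ by induction. Since $e_{\mu_j,\nu_j}\ge-5$, the function $\Phi_z$ is bounded and satisfies $\Phi_z\ge-5J-5$.

\emph{Step 1: extending the part that depends on the data.} The function $\phi_z=\Phi_z-\Phi_0$ is linear in $z$. Let $\tilde V_v$ be the difference between the values of $V_v$ at $z$ and at $0$. With $j=|v|$,
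\[
\tilde V_\emptyset=0,\qquad\tilde V_{vy}=(1-1/J)\tilde V_v-2\mu_jy+(1+2\zeta)\nu_j.
\]
Hence $|\tilde V_v|\le4J$ and $|\tilde V_{vy}-\tilde V_v|\le8$. By (a), the $8$-Lipschitz function $\hat H(x)=\inf_v\{\tilde V_v+8\dist(x,x_v)\}$ equals $\tilde V_v$ at $x_v$. The function $\phi_z$ is constant and equal to $\tilde V_v$ on wire $v$. On fork $v$ it equals
\begin{equation}
(1-\bar\tau(t)/J)\tilde V_v-2\mu_jy+\nu_j\tau(t).\label{eq:local}
\end{equation}

Take a cover with bounded overlap by balls $O_i$ of radius $\min(r,\eta)/3$, with a partition of unity $\chi_i$ as in Section \ref{sec:prelim}. Define $G_i$ on $O_i$ as follows.
\begin{itemize}
\item If $O_i$ meets some $\sB(x_v,3\eta)$, it lies in $\sB(x_v,4\eta)$ and meets the network only in fork $v$. Let $G_i$ be given by \eqref{eq:local}, where $\eta t$ and $\eta y$ are the normal coordinates at $x_v$ along the plane of the fork.
\item If $O_i$ meets the network but none of these balls, it meets the network only within a single wire $W_v$, by (c). Let $G_i=\tilde V_v$.
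\item Otherwise let $G_i$ be the value of $\hat H$ at the center of $O_i$.
\end{itemize}
In each case $|G_i-\hat H|\le C$ on $O_i$. The first three derivatives of $G_i$ are at most $C$, because $|\tilde V_v|/J\le4$. Also $G_i\circ\pi=\phi_z$ on $\pi^{-1}(O_i)$.

For $z\ne0$ set $H_z=\sum_i\chi_iG_i$, and set $H_0=0$. Then $H_z\circ\pi=\phi_z$. Near any point $x$, write $H_z=\hat H(x)+\sum_i\chi_i\cdot(G_i-\hat H(x))$. This shows that $\|\nabla^kH_z\|\le K$ for $k=1,2,3$, with $K\ge1$ independent of $J$ and $z$.

\emph{Step 2: the part that does not depend on the data.} Define
\[
P(x)=\min_{p\in\gX}\{\Phi_0(p)+(K+1)\dist(x,\pi(p))\}.
\]
The minimum is attained, and $P$ is $(K+1)$-Lipschitz. From now on let $z=(\mu,\nu)$ be the average of $z_1,\ldots,z_m$, and put $H=\frac1m\sum_iH_{z_i}$. By linearity, $H\circ\pi=\phi_z$. Since $H$ is $K$-Lipschitz,
\begin{equation}
\Psi\circ\pi\le\Phi_z\qquad\text{and}\qquad\inf\Psi\ge\inf\Phi_z\ge-5J-5.\label{eq:compare}
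\end{equation}
For $w_0=\iota_\emptyset(-5,0)$ we get $\Psi(w_0)\le J$, which proves (i).

\emph{Step 3: descent in the network.} Assume $|\nu_j-\mu_j^2|\le\zeta$ for all $j$. Call fork $v$ \emph{accurate} if $V_v<2\zeta J$. We claim that every $p\in\gX$ outside the accurate forks is the start of a path $p_u$ such that, for all small $u>0$,
\begin{equation}
\dist(\pi(p_u),\pi(p))\le\Lambda u\qquad\text{and}\qquad\Phi_z(p_u)\le\Phi_z(p)-\zeta u.\label{eq:descent}
\end{equation}
If $p$ lies on a cable and is not its final point, move forward along the cable. Otherwise $p=(t,y)$ lies in a fork $v$ with $t<5$ and $V_v\ge2\zeta J$. Put $j=|v|$. There are three cases.
\begin{itemize}
\item Suppose $t<0$, or $t\ge1$ and $y\in Y$. Increase $t$. The derivative of $\Phi_z$ is $-\bar\tau'V_v/J+(\nu_j-1)\tau'-\zeta\le-\zeta$.
\item Suppose $0\le t<1$. Move in the direction $(1,\mu_j)$, which stays in the triangle. There, up to a constant,
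\[
\Phi_z=\frac{(y-\mu_jt)^2}{t}+(\nu_j-\mu_j^2-\zeta)\,t-\frac{V_v}{(1+2\zeta)J}\,t,
\]
where the first term is zero at the apex. The quantity $y-\mu_jt$ stays constant, so the first term does not increase. Neither does the second. The third decreases at rate at least $\zeta$.
\item Suppose $t=1$ and $y\notin Y$. Move $y$ toward a nearest point of $Y$. The derivative is at most $2|y-\mu_j|-5\le-1$.
\end{itemize}
These paths have speed at most $2\sqrt2\eta\le\Lambda$ in $\M$, which proves \eqref{eq:descent}.

\emph{Step 4: descent in $\M$.} Let $x\in\M$, and let $p$ attain the minimum that defines $P(x)$. If $\pi(p)\ne x$, moving toward $\pi(p)$ lowers $P$ at rate $K+1$, so $\slope\Psi(x)\ge1$. If $\pi(p)=x$, then $\Psi(x)=\Phi_z(p)$. In that case \eqref{eq:compare} and \eqref{eq:descent} give $\slope\Psi(x)\ge\zeta/\Lambda$, unless $p$ lies in an accurate fork.

Set $c_0=\zeta/(2\Lambda)$. Under the hypotheses of (ii), the point $x$ then lies in an accurate fork $v$. Since $\dist(w,x_v)\le c_0+6\eta<1/2$, the center nearest to $w$ is $x_v$.

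\emph{Step 5: decoding.} For any $w$, let $v=y_0\cdots y_{l-1}$ index the nearest center, with ties broken in a fixed order. If $l<J$, set $\dec(w)=0$. Otherwise set $\dec(w)_{i\bmod J}=y_i$ for $l-J\le i<l$.

By \eqref{eq:E}, $E_i(y)\ge(y-\mu_i)^2-21\zeta$. If fork $v$ is accurate, unrolling \eqref{eq:V} therefore gives
\[
(1-1/J)^lJ+\sum_{i<l}(1-1/J)^{l-1-i}(y_i-\mu_i)^2\le V_v+21\zeta J<23\zeta J.
\]
Since $(1-1/J)^J\ge1/4$, the first term forces $l>J$. The last $J$ terms of the sum then give $\|\dec(w)-\mu\|_2^2\le92\zeta J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Fix a small $r_0\le1$ such that the local bounds of Section \ref{sec:prelim} hold on balls of radius $2r_0$. There is a continuous kernel $\mathcal D(w,x)$, smooth in $w$, with $\|\nabla_w^k\mathcal D\|\le C_0$ for $k=1,2,3$, such that
\[
\mathcal D=\tfrac12\dist^2\ \text{ if }\dist\le r_0,\qquad\mathcal D\ge\tfrac{r_0}2\dist\ \text{ if }\dist\ge r_0.
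\]
To construct it, take a partition of unity $\chi_i$ subordinate to balls $\sB(p_i,r_0/2)$. The function $\sum_i\chi_i(w)\dist(p_i,x)$ is within $r_0/2$ of $\dist(w,x)$ and has bounded derivatives in $w$. Interpolate between $\frac12\dist^2$ and this function with a smooth cutoff on $r_0\le\dist\le2r_0$.

We will choose small constants $\lambda$, $\omega$ and $c_1$, in that order. Define
\[
P_s(w)=-s\log\int_\M\exp\Big(-\frac{P(x)+\mathcal D(w,x)/\lambda}{s}\Big)\,dx.
\]
Fix $w$ and put $U(x)=P(x)-P(w)+\mathcal D(w,x)/\lambda$. Let $\varrho=\dist(w,x)$. For small $\lambda$ we have $U\ge\varrho$ when $\varrho\ge r_0$, and $U\ge\varrho^2/(2\lambda)-L\varrho$ when $\varrho\le r_0$. Hence $U^*=\min U$ lies in $[-L^2\lambda/2,0]$. Moreover, for $\omega\le L^2\lambda$,
\begin{equation}
U(x)\le U^*+\omega\quad\Longrightarrow\quad\dist(w,x)\le3L\lambda.\label{eq:near}
\end{equation}
Volumes grow at most exponentially, so $\int e^{-(U-U^*)/(2s)}\le C$ for small $s$. The function $U$ is $C$-Lipschitz on $\sB(w,r_0)$, so $\int e^{-(U-U^*)/s}\ge cs^d$. Consequently $|P_s(w)-P(w)|\le L^2\lambda/2+Cs\log(1/s)\le1$.

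Let $X$ have density proportional to $e^{-U/s}$. For small $c_1$, the same two estimates give
\begin{equation}
\sP(U(X)>U^*+\omega)\le Cs^{-d}e^{-\omega/(2s)}\le1/4.\label{eq:gibbs}
\end{equation}
Put $\xi(x)=\grad_w\mathcal D(w,x)/\lambda$. Differentiating under the integral,
\[
\grad P_s(w)=\sE\,\xi(X),\qquad\Hess P_s(w)=\frac1\lambda\sE\Hess_w\mathcal D(w,X)-\frac1s\Cov\xi(X).
\]
One more differentiation gives moments of the first three derivatives of $\mathcal D/\lambda$, multiplied by $1$, $s^{-1}$ or $s^{-2}$. This proves $\|\nabla^kP_s\|\le C_1s^{1-k}$.

Now suppose $w$ satisfies the two conditions of the lemma. The Hessian condition gives $\Cov\xi(X)\preceq(c_1+s(C_0/\lambda+L))I$. Together with the gradient condition, for small $c_1$,
\[
\sE\|\xi(X)+\grad H(w)\|^2\le c_1^2+d\big(c_1+s(C_0/\lambda+L)\big)\le\omega^2/4.
\]
By Markov's inequality and \eqref{eq:gibbs}, some point $x'$ satisfies both $U(x')\le U^*+\omega$ and $\|\xi(x')+\grad H(w)\|\le\omega$. As in Ekeland's principle \cite{ekeland}, let $x$ minimize $U+\sqrt\omega\dist(\cdot,x')$. Then $\dist(x,x')\le\sqrt\omega$ and $\slope U(x)\le\sqrt\omega$.

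Let $G=H-\mathcal D(w,\cdot)/\lambda$, so that $P+H=U+G+P(w)$. The gradient of $-\mathcal D(w,\cdot)/\lambda$ at $x'$ is the parallel transport of $\xi(x')$ from $w$ to $x'$. By \eqref{eq:near}, $\|\grad G(x')\|\le\omega+3L^2\lambda$. On $\sB(w,r_0)$, the Hessian of $G$ has norm at most $L+C_0/\lambda$. Therefore
\[
\slope(P+H)(x)\le\sqrt\omega+\omega+3L^2\lambda+(L+C_0/\lambda)\sqrt\omega,\qquad\dist(w,x)\le3L\lambda+\sqrt\omega.
\]
Both bounds are at most $\vartheta$ once $\lambda$, and then $\omega$, are small enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:finger}]
Put $g_j(\theta)=\sE[\hat\theta_j\mid\theta]$ and $T_i=\sum_j\hat\theta_j(b_{ij}+b'_{ij}-2\theta_j)$. A sign $b$ with mean $\theta_j$ has score function $(b-\theta_j)/(1-\theta_j^2)$. Differentiating the likelihood and integrating by parts gives
\[
\sum_i\sE T_i=\sum_j\sE\big[(1-\theta_j^2)\,\partial_jg_j(\theta)\big]=2\,\sE\langle\theta,\hat\theta\rangle.
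\]
Define $T_i'$ like $T_i$, but compute $\hat\theta$ after replacing sample $i$ by a conditionally independent copy. Given $\theta$ and this new output, $T_i'$ is a sum of $2J$ independent centered terms, each with range of length at most $2$. Hoeffding's inequality gives $\sP(T_i'>t)\le e^{-t^2/(4J)}$. By privacy, $\sP(T_i>t)\le e^{\ell-t^2/(4J)}+J^{-1/2}$. Since $T_i\le4J$, integrating this bound from $t=2\sqrt{J\ell}$ yields
\[
\sE T_i\le2\sqrt{J\ell}+\sqrt{\pi J}+4\sqrt J\le8\sqrt{J\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:net}, $\M$ carries a network. The rest of the proof uses only this fact and bounded geometry. Take $K,c_0,w_0$ from Lemma \ref{lem:objective}. Take $c_1,C_1$ from Lemma \ref{lem:smooth} with $L=K+1$ and $\vartheta=c_0$. Set
\[
\ell=\tfrac14\log(1/\delta),\quad k=\Big\lfloor\frac\ell\epsilon\Big\rfloor,\quad J=\Big\lfloor\Big(\frac{an\epsilon}{\sqrt\ell}\Big)^{2/3}\Big\rfloor,\quad m=\Big\lfloor\frac{\sqrt{J/\ell}}{100}\Big\rfloor,\quad\gamma=\frac{km}{2Kn},\quad s=a\sqrt{2C_1\gamma}.
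\]
Take the constant in the hypothesis $an\epsilon\ge C\log^5(1/\delta)$ to be large. Then $\ell\ge1$, $2\le J\le n$ and $km\le n$. Also $m/\ell$ exceeds any prescribed constant, and
\[
\gamma\asymp\frac{\sqrt{J\ell}}{n\epsilon}\asymp a^{1/3}\Big(\frac{\sqrt\ell}{n\epsilon}\Big)^{2/3}
\]
is small enough that $s\le c_1$ and $2C_1\gamma\le1$.

\emph{The loss.} For $z\in\{-1,0,1\}^{2J}$, define
\[
f(w;z)=\frac1a\Big(\gamma P_s(w)+\frac{H_z(w)}{2K}\Big).
\]
Passing from $\M$ to $\M_a$ multiplies the norm of an $i$-th derivative by $a^i$. On $\M_a$ we therefore have $\|\nabla^if\|\le C_1\gamma(a/s)^{i-1}+1/2\le1$ for $i=1,2,3$. So the loss is admissible.

Given $z_1,\ldots,z_m$, form a dataset from $k$ copies of each $z_i$ and $n-km$ copies of $0$. Its empirical risk is $F=(\gamma/a)(P_s+H)$, where $H=\frac1m\sum_iH_{z_i}$. By Lemma \ref{lem:objective}(i),
\[
F(w_0)-\inf F\le\frac{\gamma(10J+2)}a\le\frac{11}{200}\cdot\frac{J^{3/2}\sqrt\ell}{an\epsilon}\le1.
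\]
Let $\alpha=c_1^2\gamma/(2C_1)$. In the metric of $\M$, an $\alpha$-SOSP $w$ of $F$ on $\M_a$ satisfies
\[
\|\grad(P_s+H)(w)\|\le\frac\alpha\gamma\le c_1,\qquad\Hess(P_s+H)(w)\succeq-\frac{\sqrt\alpha}{a\gamma}I=-\frac{c_1}sI.
\]
By Lemma \ref{lem:smooth}, $w$ is within $c_0$ of a point where $P+H$ has slope at most $c_0$.

\emph{The contradiction.} Suppose an $(\epsilon,\delta)$-private algorithm returns an $\alpha$-SOSP $w^{\rm priv}$ with probability at least $9/10$ on each of these datasets. Draw $\theta,b,b'$ as in Lemma \ref{lem:finger}, and let
\[
z_i=\Big(\big(\tfrac12(b_{ij}+b'_{ij})\big)_j,\ \big(b_{ij}b'_{ij}\big)_j\Big),\qquad\hat\theta=\dec(w^{\rm priv}).
\]
Changing one $z_i$ changes $k$ samples. We have $k\epsilon\le\ell$ and $ke^\ell\delta\le n\delta^{3/4}\le J^{-1/2}$. So $\hat\theta$ is $(\ell,J^{-1/2})$-private, and Lemma \ref{lem:finger} gives $\sE\langle\theta,\hat\theta\rangle\le J/25$.

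Let $(\mu,\nu)$ be the average of the $z_i$. Recall that $m/\ell$ is large and $\ell\ge\frac12\log J$. By Hoeffding's inequality and a union bound, with probability at least $0.99$,
\[
|\mu_j-\theta_j|\le\zeta/3\quad\text{and}\quad|\nu_j-\theta_j^2|\le\zeta/3\qquad\text{for all }j.
\]
These inequalities imply $|\nu_j-\mu_j^2|\le\zeta$. With probability at least $0.89$ the algorithm succeeds as well, and then Lemma \ref{lem:objective}(ii) gives $\|\hat\theta-\theta\|_1\le(\sqrt{92\zeta}+\zeta)J\le0.04J$. In every case $\|\hat\theta-\theta\|_1\le2J$. Hence
\[
\sE\langle\theta,\hat\theta\rangle\ge\sE\|\theta\|_2^2-\sE\|\hat\theta-\theta\|_1\ge(1/3-0.04-0.22)J>J/25.
\]
This is a contradiction, so $\alpha^*(\M_a)\ge\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
The manifolds $\M_a$ satisfy the same bounds on the geometry as $\M$, and we work directly on $\M_a$. Let $I$ be a minimizing geodesic segment from $w_0$ of a small fixed length $r_0$. Cutting off a normal coordinate gives a bounded function $H$ that equals arc length on $I$ and whose first three derivatives are at most a constant $K\ge1$. Let $P=(K+1)\dist(\cdot,I)$. Each of the functions $P+H$ and $P-H$ has slope at least one except at one endpoint of $I$, and the two exceptional endpoints differ.

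Apply Lemma \ref{lem:smooth} with $L=K+1$ and $\vartheta=r_0/3$. Put $k=\lfloor1/\epsilon\rfloor$, $\gamma=k/(2Kn)$ and $s=\sqrt{2C_1\gamma}$. For large $n\epsilon$, the loss $f(w;z)=\gamma P_s(w)+zH(w)/(2K)$, $z\in\{-1,0,1\}$, is admissible. Consider the two datasets in which $k$ samples all equal $+1$ or all equal $-1$, and the remaining samples equal $0$. Their risks are $\gamma(P_s\pm H)$, and their initial gaps are at most one. For $\alpha=c_1^2\gamma/(2C_1)$, Lemma \ref{lem:smooth} shows that their sets of $\alpha$-SOSPs are disjoint. By group privacy, an algorithm that succeeds on both would give $0.9\le e(0.1+k\delta)$. This is false for large $n$, since $k\delta\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $\M$ has polynomial growth. Balls of radius $n$ then have $(1/n)$-dense subsets of size $n^{O(1)}$. Theorem \ref{thm:cover} with $R=n$ gives the upper bound, and Proposition \ref{prop:easy} gives the lower bound.

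Otherwise $d\ge2$, and $\M$ contains a tree by Lemma \ref{lem:growth}. If $d=2$, the curvature is constant, and it is negative because the growth is not polynomial. By homogeneity, every deck transformation of the universal cover has constant displacement. In a hyperbolic plane only the identity has this property, so $\M$ is itself a hyperbolic plane. In all cases Theorem \ref{thm:lower} applies with $a=1$. Theorems \ref{thm:privacy} and \ref{thm:upper} give the matching upper bound.
\end{proof}

\subsection{Proofs from Section \ref{sec:upper}}
\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
For one sample, the pair $(\grad f,d^{-1/2}\Hess f)$ has norm at most $\sqrt2$. Along a geodesic of length at most $h$ it changes, after parallel transport, by at most $\sqrt2h$. The $B^2$ fresh measurements therefore have squared sensitivity at most $8/n^2$ and variance $\sigma^2$. The at most $B^3$ increments have squared sensitivity at most $8h^2/n^2$ and variance $h\sigma^2$. All points and transports are functions of earlier noisy answers. Gaussian composition applies with
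\[
\rho=\frac{8B^2+8B^3h}{2n^2\sigma^2}=\frac{\epsilon^2}{8\log(1/\delta)},
\]
and $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All constants in this proof are absolute. The choice of $B$ gives $\sqrt d\,\sigma\le h^2$, and the hypothesis on $n\epsilon$ gives $\sqrt d\,h\le1$.

Carry an orthonormal frame along the iterates by parallel transport. In this frame the noise vectors are independent Gaussians. The error $\hat Q_t-Q(w_t)$ is the sum of those drawn since the last fresh measurement, including that measurement. It is therefore an isotropic Gaussian with variance at most $2\sigma^2$ per coordinate. Let $e_t=\|g_t-\grad F(w_t)\|$ and $e_t'=\|A_t-\Hess F(w_t)\|$. A standard Gaussian symmetric matrix has expected operator norm $O(\sqrt d)$, so
\[
\sE e_t\le\sqrt{2d}\,\sigma\le2h^2,\qquad\sE e_t'\le Cd\sigma\le Ch.
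\]

By the optimality conditions for the trust-region subproblem \cite{more}, there is $\lambda_t\ge0$ with
\[
(A_t+\lambda_tI)\xi_t=-g_t,\qquad A_t+\lambda_tI\succeq0,\qquad\lambda_t(h-\|\xi_t\|)=0.
\]
The optimal value of the subproblem is then at most $-\lambda_th^2/2$. Taylor's formula along the geodesic gives
\[
F(w_{t+1})\le F(w_t)-\lambda_th^2/2+he_t+h^2e_t'/2+h^3/6.
\]
Summing over $t$, and using $T=h^{-3}$ and $F(w_0)-\inf F\le1$, we obtain $\frac1T\sum_t\sE\lambda_t\le Ch$.

Put $X_t=\lambda_t+e_t/h+e_t'+h$. Taylor's formula for the transported gradient and Hessian gives
\[
\|\grad F(w_{t+1})\|\le\|g_t+A_t\xi_t\|+e_t+he_t'+h^2/2\le hX_t\le X_t^2,\qquad\Hess F(w_{t+1})\succeq-X_tI.
\]
Thus $w_{t+1}$ is an $X_t^2$-SOSP. For a uniform $t$ we have $\sE X_t\le Ch$. By Markov's inequality, $X_t\le10Ch$ with probability at least $9/10$. The result follows because $h^3\asymp\sqrt{d\log(1/\delta)}/(n\epsilon)$.
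\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Let $\beta$ be a large absolute constant times the bracket in the statement, with the second term omitted if $R\ge n$. Then $\beta>1/n$. Put $T=\lfloor1/(\beta R)\rfloor$, so that $T\le n$, and $T=0$ if $R\ge n$.

For $t=0,\ldots,T-1$, choose $w_{t+1}$ from a $(1/n)$-dense subset of the closed ball $\sB(w_t,R)$ by the exponential mechanism. Use the score $F(w)-F(w_t)$, which has sensitivity $2R/n$, and the privacy parameter $c\epsilon/\sqrt{T\log(1/\delta)}$. With probability at least $19/20$, every step satisfies
\[
F(w_{t+1})-\min_{\sB(w_t,R)}F\le\frac1n+\frac{CR\log N\sqrt{T\log(1/\delta)}}{n\epsilon}\le\beta R.
\]
On this event, some $t\le T$ satisfies $\min_{\sB(w_t,R)}F\ge F(w_t)-2\beta R$. Otherwise we would have $\inf F<F(w_0)-(T+2)\beta R<F(w_0)-1$.

For this $t$, the function $F+(3\beta/R)\dist^2(\cdot,w_t)$ attains its minimum over the ball at a point $x$ with $l=\dist(x,w_t)<R$. Let $u\in T_x\M$ satisfy $\Exp_x(u)=w_t$ and $\|u\|=l$. The trigonometric distance bound for curvature at least $-k^2$ \cite{zhangsra} states that, for small $\xi$,
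\[
\dist^2(\Exp_x\xi,w_t)\le l^2-2\langle u,\xi\rangle+\varsigma\|\xi\|^2,\qquad\varsigma=kl\coth(kl)\le1+kR.
\]
The minimality of $x$ therefore gives $\|\grad F(x)\|\le6\beta$ and $\Hess F(x)\succeq-6(1+k)\beta I$.

Finally, run the exponential mechanism with parameter $\epsilon/2$ on the union of the dense subsets of the balls $\sB(w_t,R)$, $t\le T$. Use the score $\max\{\|\grad F(w)\|,-\lambda_{\min}(\Hess F(w))\}$, which has sensitivity $2/n$ and is $1$-Lipschitz in $w$. With probability at least $19/20$, the output has score at most $C\beta$. If $C\beta\le1$, the output is a $C\beta$-SOSP. If $C\beta>1$, every point is one. The whole procedure is $(\epsilon,\delta)$-private by composition.
\end{proof}

\subsection{Proofs from Section \ref{sec:app}}

\begin{proof}[Proof of Corollary \ref{cor:curv}]
Put $a=\sqrt{|\kappa|}$ and $R=\min(1/a,n)$. By the Bishop--Gromov inequality, balls of radius $R$ have $(1/n)$-dense subsets of size at most $(Cn^2)^d$. Theorem \ref{thm:cover} with $k=1$ gives the upper bound.

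The hyperbolic space of curvature $\kappa$ is $\M_a$, where $\M$ has curvature $-1$. Proposition \ref{prop:easy} gives the first term of the lower bound. If $an\epsilon\ge C\log^5(1/\delta)$, Theorem \ref{thm:lower} gives the second. Otherwise the second term equals $(an\epsilon)^{1/3}/(n\epsilon)=\widetilde O(1/(n\epsilon))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
Remove from the hyperbolic plane a disc far from the box used in the proof of Lemma \ref{lem:net}. In its place, smoothly attach a periodic half-infinite chain of tori, each with two holes. The resulting surface has bounded geometry. Distances between points of the box change by a bounded amount, which a smaller $\lambda$ absorbs. So the surface carries a network, and the proof of Theorem \ref{thm:lower} applies. Together with Theorem \ref{thm:upper}, this determines $\alpha^*$.

Let $\Sigma$ consist of $k$ consecutive periods of the chain. Its boundary has length at most a constant $C_2$. By the Gauss--Bonnet theorem, its total curvature is $-4\pi k$. Suppose $\|\grad F\|>1/n$ everywhere on $\Sigma$. The unit field $X=\grad F/\|\grad F\|$ then satisfies $\|\nabla X\|\le n$. Up to sign, the curvature form is the exterior derivative of the connection form $\langle\nabla X,X^\perp\rangle$. Stokes' theorem gives $4\pi k\le C_2n$.

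For $k=\lceil C_2n\rceil$, the set $\Sigma$ must therefore contain a point with $\|\grad F\|\le1/n$. This set does not depend on the data and has a $(1/n)$-dense subset of size $O(n^3)$. The exponential mechanism on that subset, with score $\|\grad F\|$, gives the claim.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:weak}]
In the proof of Theorem \ref{thm:lower}, take $s=2aC_1\gamma$ instead. The first two derivatives of the loss are still at most one. Lemma \ref{lem:smooth} now applies to every point of $\M_a$ with $\|\grad F\|\le c_1\gamma$ and $\Hess F\succeq-(c_1/(2C_1))I$. The rest of the proof is unchanged.
\end{proof}

\end{document}
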